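# A power envelope for dense bi-clique extraction in voxel-wise genome-wide association analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dense bi-clique methods test every SNP-voxel pair and then search for a block of unusually many rejections. If edges were independent, any fixed excess density would make a polynomially large block stand out. We determine how much of this guarantee survives when all tests use the same $L$ subjects. We assume independent subjects, fixed common marginal laws, and local dependence among the $m$ SNPs and among the $n$ voxels. Blocks have size $m_0\times n_0$, well above the dependence range, with $\log(m/m_0)$ and $\log(n/n_0)$ proportional to $\sqrt L$. Among all pairwise tests whose null graph has no such block of density $\gamma$, we find the largest asymptotic power against local alternatives. It is determined by the distance from the alternative to an explicit convex set. For Gaussian traits and Hardy–Weinberg genotypes, we also find the exact null block density of the usual $t$ test, which depends on the minor allele frequency $p$. At $p=1/2$, no test separates smaller additive effects from null blocks than the $t$ test does. If $p\to0$ after $L\to\infty$, the best test gains a factor of order $\log(1/p)$, and we obtain its sharp constant.

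**Keywords:** allele frequency, bi-clique, imaging-genetics, power envelope, spurious association

## 1 Introduction

Voxel-wise genome-wide association analysis produces one test for each pair of a single nucleotide polymorphism (SNP) and a voxel. Wu et al. (2021) view the rejections as edges of a bipartite graph and search it for an imaging-genetics dense bi-clique (IGDB). Their Lemma 1 supplies the rationale. In a graph with independent edges, with high probability no block with polynomially many rows and columns exceeds the background density by a constant. In a study, however, the $mn$ edges are functions of only $m+n$ vectors of length $L$. We ask when the conclusion of that lemma holds for such a graph, and how far a better pairwise test can extend it.

Dense blocks are well understood for matrices with independent entries (Sun and Nobel, 2013; Bhamidi et al., 2017). For matrices computed from samples, earlier work treats correlation screening (Hero and Rajaratnam, 2011) and extreme principal minors (Cai et al., 2021; Dong et al., 2026). The closest results concern random geometric graphs, which threshold Gaussian sample correlations. Their clique numbers are studied by Devroye et al. (2011) and Arias-Castro et al. (2015), and their distinguishability from independent-edge graphs by Hunter et al. (2026), among others. Each of these works fixes the statistic. In information theory, Wyner (1975) represents dependence by mixtures of product laws, and Yu et al. (2024) find density exponents for blocks in graphs of joint types. Those results concern exponential rates at scale $L$.

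In this study, we optimize over the test itself, at the scale $\sqrt L$ where null block densities change by a constant. We prove a bound for all pairwise tests and construct score tests that approach it (Theorem 1). We then evaluate the $t$ test (Theorem 2) and compare it with the optimum (Theorem 3). To our knowledge, neither the envelope nor its dependence on allele frequency was previously known. Proofs are in the Appendix.

## 2 Motivating Example

The following informal construction shows where null blocks come from. Fix $j$ subjects. Keep the SNPs at which they mostly carry the minor allele, and the voxels at which their average trait is high. Each selection retains a fraction $e^{-O(j)}$, so polynomially many SNPs and voxels remain when $j$ is a small multiple of $\log\min(m,n)$. These subjects shift every retained test statistic by an amount of order $j/\sqrt L$, although there is no genetic effect.

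The relevant quantities are therefore logarithmic selection ratios divided by $\sqrt L$. Wu et al. (2021) have $L=1052$ subjects, 10,595,779 SNPs before screening and 29,627 retained voxels, and they report a $384\times3803$ block. The two quantities are then about $0.32$ and $0.06$. These figures only indicate the scale, and we do not reanalyze the data.

## 3 Methods

### 3.1 Background and notations

Let $P$ and $Q$ be fixed laws on $\mathbb R$. Each SNP $u\in U$ has a data vector $\boldsymbol x_u\sim P^L$, and each voxel $v\in V$ has $\boldsymbol y_v\sim Q^L$, where $|U|=m$ and $|V|=n$. Under the global null, the family $(\boldsymbol x_u)$ is independent of the family $(\boldsymbol y_v)$.

We allow linkage disequilibrium and spatial smoothing of limited range. Specifically, $U$ carries a graph with all degrees below $\Delta$, such that any two disjoint sets with no edge between them index independent families. The same holds for $V$. Throughout, $L\to\infty$ and

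$$\frac{\log(m/m_0)}{\sqrt L}\to a,\qquad \frac{\log(n/n_0)}{\sqrt L}\to b,\qquad \frac{\min(m_0,n_0)}{\Delta\log^2(mn)}\to\infty, \tag{1}$$

with $a,b\in(0,\infty)$.

An *edge test* is any sequence of measurable functions $\phi=\phi_L:\mathbb R^L\times\mathbb R^L\to[0,1]$. Its *null block density* is the random variable

$$D(\phi)=\max_{|S|=m_0,\ |T|=n_0}\ \frac1{m_0n_0}\sum_{u\in S,\,v\in T}\phi(\boldsymbol x_u,\boldsymbol y_v),$$

computed under the global null. By averaging, larger blocks cannot be denser. For a binary test, $D(\phi)<\gamma$ therefore means that there is no $\gamma$-quasi biclique with $|S|\ge m_0$ and $|T|\ge n_0$. This is the conclusion of Lemma 1 of Wu et al. (2021).

Let $\mathcal H\subset L^2(P\otimes Q)$ consist of the functions with mean zero in each variable separately. For $\psi\in\mathcal H$, put

$$w_\psi=L^{-1/2}\sum_{i=1}^L\psi(x_i,y_i).$$

A *local alternative with score* $\tau\in\mathcal H$ is a sequence of laws of $(\boldsymbol x,\boldsymbol y)$ whose log density with respect to $P^L\otimes Q^L$ is $w_\tau-\|\tau\|^2/2+o_P(1)$ under the null. We write $\mathbb E_\tau\phi$ for the power. It is also the expected density of a true IGDB whose pairs follow that alternative.

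Finally, $Z$ is standard normal with distribution function $\Phi$, and $\Psi_r(s)=\Pr(|Z+s|>r)$.

### 3.2 Associations that a null graph can imitate

A *tilt* of $P$ is a bounded probability density $f$ with respect to $P$. Its cost is $\operatorname{Ent}f=\int f\log f\,dP$. Tilts $g$ of $Q$ are defined likewise. Let $\mathcal T=\mathcal T(a,b)$ be the closure in $\mathcal H$ of the finite sums

$$\sum_j\pi_j\{f_j(x)-1\}\{g_j(y)-1\},\qquad \pi_j>0,\quad \sum_j\pi_j\operatorname{Ent}f_j<a,\quad \sum_j\pi_j\operatorname{Ent}g_j<b. \tag{2}$$

The $j$th term describes a group of about $\pi_j\sqrt L$ subjects whose data look tilted after SNPs and voxels have been selected.

The set $\mathcal T$ is convex and contains $0$. Rescaling and concatenating sums give

$$\mathcal T(ca,cb)=c\,\mathcal T(a,b),\qquad \mathcal T(a,b)+\mathcal T(a',b')\subset\mathcal T(a+a',b+b').$$

Moreover, for centered $\zeta\in L^2(P)$ and $\zeta'\in L^2(Q)$,

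$$\|\zeta\|\,\|\zeta'\|\le2\sqrt{ab}\quad\Longrightarrow\quad \zeta(x)\zeta'(y)\in\mathcal T(a,b). \tag{3}$$

Indeed, by rescaling and approximation we may take both functions bounded, with $\|\zeta\|^2<2a$ and $\|\zeta'\|^2<2b$. Then use $f=1+\epsilon\zeta$, $g=1+\epsilon\zeta'$ and $\pi=\epsilon^{-2}$ for small $\epsilon$.

We denote the support function of $\mathcal T$ by $h(\psi)=\sup_{\tau\in\mathcal T}\langle\tau,\psi\rangle$.

### 3.3 Graph properties under the null

Call probability measures $(\mu,\nu)$ on $\mathbb R^L$ *admissible* if $\mu\le(m/m_0)P^L$ and $\nu\le(n/n_0)Q^L$. Let $R(\phi)$ be the supremum of $\mathbb E_{\mu\otimes\nu}\phi$ over admissible pairs. The first lemma replaces the random graph by this deterministic quantity.

**Lemma 1.** *For every edge test, $D(\phi)-R(\phi)\to0$ in probability.*

The second shows that selection alone reproduces every association in $\mathcal T$, whatever test is used.

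**Lemma 2.** *For every edge test and every local alternative with score $\tau\in\mathcal T$, we have $\mathbb E_\tau\phi\le R(\phi)+o(1)$.*

The third shows that selection can do no more to a bilinear statistic than shift its mean. Let $\xi(x)$ and $\eta(y)$ be centered functions with values in $\mathbb R^k$ and $\|\xi^T\eta\|=1$. Assume that $\xi$ is bounded, and that $\eta$ is either bounded or standard normal under $Q$. Stack their values over subjects into $X,Y\in\mathbb R^{kL}$. For a nonrandom orthogonal projection $H$ of bounded corank, put $w=X^THY/\sqrt L$.

**Lemma 3.** *Let $I_L$ be the smallest closed interval containing $\mathbb E_{\mu'\otimes\nu'}w$ for all probability measures $\mu'\le(Lm/m_0)P^L$ and $\nu'\le(Ln/n_0)Q^L$. Let $\chi$ be bounded and continuous, with finitely many linear pieces. Then, uniformly over admissible pairs,*

$$\mathbb E_{\mu\otimes\nu}\,\chi(w)\le\max_{s\in I_L}\mathbb E\chi(Z+s)+o(1).$$

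## 4 Limits of Inference

A *step score* is a function $\psi\in\mathcal H$ with $\|\psi\|=1$ that is constant on the cells of a product of two finite partitions. It corresponds to a test based on a contingency table.

**Theorem 1.** *Assume the model of Section 3.1, including (1). Fix $\gamma\in(0,1)$ and a local alternative with score $\tau$. Let $d=\operatorname{dist}(\tau,\mathcal T)$.*

*(i) Every edge test with $\liminf\Pr\{D(\phi)<\gamma\}>0$ satisfies*

$$\limsup\mathbb E_\tau\phi\le\Phi\{\Phi^{-1}(\gamma)+d\}. \tag{4}$$

*(ii) For a step score $\psi$ and a fixed cutoff $r$, the test $\phi=I(w_\psi>r)$ satisfies $D(\phi)\to\Phi\{h(\psi)-r\}$ in probability.*

*(iii) If $d>0$, there are tests of the form in (ii) with $\Pr\{D(\phi)<\gamma\}\to1$ whose limiting power is arbitrarily close to the bound (4).*

With independent edges, any level below $\gamma$ would exclude $\gamma$-quasi bicliques. The classical envelope would then have $\|\tau\|$ in place of $d$. Theorem 1 thus gives the exact cost of reusing subjects. If $\tau\in\mathcal T$, no edge test makes the expected density of a true IGDB asymptotically larger than the null block density. If $\tau\notin\mathcal T$, some test does.

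## 5 Results for the Additive Model

Let $N\sim\text{Binomial}(2,p)$ with $0<p\le1/2$. Let $P$ be the law of $x=(N-2p)/\sqrt{2p(1-p)}$, and let $Q$ be standard normal. The additive model $y_i=\theta x_i/\sqrt L+\varepsilon_i$, with standard normal errors, has score $\theta xy$. Define

$$\sigma_p^2=\frac{1-2p}{2p(1-p)\log\{(1-p)/p\}},\qquad \sigma_{1/2}^2=1.$$

### 5.1 The usual test

Let $t$ be the least squares $t$ statistic, adjusted for an intercept and a bounded number of nonrandom covariates. Set $t=0$ when it is undefined.

**Theorem 2.** *In this model, under (1) and for fixed $r>0$, the test $\phi=I(|t|>r)$ satisfies*

$$D(\phi)\to\Psi_r\big(2\sigma_p\sqrt{ab}\big)\quad\text{in probability.}$$

For $\gamma\in(\Psi_r(0),1)$, let $\theta_\gamma>0$ solve $\Psi_r(\theta_\gamma)=\gamma$, and put

$$L^*=\frac{4\sigma_p^2\,\log(m/m_0)\,\log(n/n_0)}{\theta_\gamma^2}.$$

By Theorem 2, the probability of a null $m_0\times n_0$ $\gamma$-quasi biclique tends to one if $\lim L/L^*<1$, and to zero if $\lim L/L^*>1$.

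The factor $\sigma_p^2$ is about $2.0$, $3.2$ and $10.8$ at $p=0.1$, $0.05$ and $0.01$. This dependence cannot be seen in any single test, since $t$ has exactly Student's null distribution whenever it is defined.

### 5.2 The best test

The $t$ test has limiting power $\Psi_r(\theta)$. This exceeds its null block density exactly when $|\theta|>\theta_t:=2\sigma_p\sqrt{ab}$. The corresponding threshold over all tests is

$$\theta^*=\sup\{\theta:\theta xy\in\mathcal T(a,b)\}.$$

**Theorem 3.** *In the additive model, under (1), the following hold.*

*(i) If $|\theta|\le\theta^*$, every edge test has $D(\phi)\ge\mathbb E_{\theta xy}\phi-o_P(1)$. If $\theta>\theta^*$, there are a test and a number $\gamma$ such that $\Pr\{D(\phi)<\gamma\}\to1$ and $\liminf\mathbb E_{\pm\theta xy}\phi>\gamma$ for both signs.*

*(ii) We have $2\sqrt{ab}\le\theta^*\le\theta_t$. In particular, $\theta^*=\theta_t$ when $p=1/2$.*

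*(iii) As $p\to0$ with $a$ and $b$ fixed,*

$$\theta^*\sim\frac{3a}{4\sqrt{p\log^3(1/p)}},\qquad \frac{\theta_t}{\theta^*}\sim\frac43\sqrt{\frac{2b}{a}}\,\log\frac1p .$$

For rare variants, the $t$ test can therefore be improved by an unbounded factor, but no pairwise test removes the factor $p^{-1/2}$. To first order, the optimal threshold does not depend on the voxel parameter $b$.

## 6 Discussion

The independent-edge guarantee for dense bi-cliques has a sharp limit when the edges share subjects. That limit is described by one convex set, whose support function gives null block densities and whose distance function gives the best power.

The results have three restrictions.

- They assume common marginal laws, unrelated subjects and local dependence. Family designs and brain-wide correlation are not covered.
- They concern block density when one test is applied to every pair. They do not limit procedures that use other features of the data, and they do not question tests calibrated by permuting subjects.
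- They are first-order asymptotics. In particular, Theorem 3(iii) takes $p\to0$ after $L\to\infty$.

## Appendix: Proofs

Write $\ell=\sqrt L$. We use three standard facts.

**(F1) Entropy inequality.** For probability measures $\rho',\rho$, we have $\mathbb E_{\rho'}F\le\mathrm{KL}(\rho'\|\rho)+\log\mathbb E_\rho e^F$.

**(F2) Le Cam's lemmas** (van der Vaart, 1998, Chapters 6 and 15). Local alternatives are mutually contiguous with the null. Under score $\tau$, the statistic $w_\psi$ converges in law to $N(\langle\tau,\psi\rangle,\|\psi\|^2)$. If $\|\tau-\tau_0\|=\delta$, the log likelihood ratio of $\tau$ to $\tau_0$ therefore converges under $\tau_0$ to $N(-\delta^2/2,\delta^2)$. Consequently $\limsup|\mathbb E_\tau\phi-\mathbb E_{\tau_0}\phi|\le\delta$. By the Neyman–Pearson lemma, $\limsup\mathbb E_{\tau_0}\phi\le\gamma$ implies $\limsup\mathbb E_\tau\phi\le\Phi\{\Phi^{-1}(\gamma)+\delta\}$.

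**(F3) Convex concentration.** Suppose that $Y$ is standard normal, or consists of independent blocks of norm at most a constant (Talagrand, 1995). Then every convex 1-Lipschitz $F$ satisfies $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2$ for all real $\lambda$, with $C$ independent of the dimension.

### A.1 Proof of Lemma 1

The argument adapts the sampling method of Alon et al. (2003) to small blocks. Fix $\epsilon\in(0,1)$. Put $\alpha=m_0/m$ and $\beta=n_0/n$, and let $\hat P,\hat Q$ be the empirical laws of the SNP and voxel vectors.

*Step 1: a single function.* Let $0\le B\le1$ with $\int B\,dP^L\le\alpha$. As in Janson (2004), color the dependency graph with $\Delta$ colors and apply Hölder's inequality across the color classes. For $|\lambda|\le1/\Delta$ this gives

$$\mathbb E\exp\Big[\lambda\sum_u\{B(\boldsymbol x_u)-\mathbb EB\}\Big]\le e^{\lambda^2\Delta m_0}.$$

Hence

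$$\Pr\Big[\Big|\sum_u\{B(\boldsymbol x_u)-\mathbb EB\}\Big|>\epsilon m_0\Big]\le2e^{-\epsilon^2m_0/(4\Delta)}. \tag{5}$$

The same bound holds for a sum over any fixed subset of $U$.

For $0\le F\le1$, let $M_\alpha(\rho,F)$ be the maximum of $\int F\,d\rho'$ over probability measures $\rho'\le\rho/\alpha$. For every $c$,

$$M_\alpha(\rho,F)\le c+\alpha^{-1}\int(F-c)_+\,d\rho .$$

Equality holds when $c$ is an upper $\alpha$-quantile of $F$. A maximizer then has density $1/\alpha$ on $\{F>c\}$, a constant density on $\{F=c\}$, and zero density elsewhere.

Apply (5) to $(F-c)_+$, with $c$ the quantile under $P^L$. Outside an event with the probability in (5),

$$M_\alpha(\hat P,F)\le M_\alpha(P^L,F)+\epsilon. \tag{6}$$

Next let $B/\alpha$ be the maximizing density under $P^L$, and apply (5) to $B$ and $BF$. With probability tending to one, the weights $B(\boldsymbol x_u)/\{(1+\epsilon)m_0\}$ sum to at most one. They can be increased to a probability vector with entries at most $1/m_0$. Thus, with probability tending to one,

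$$M_\alpha(\hat P,F)\ge M_\alpha(P^L,F)-2\epsilon. \tag{7}$$

Analogous statements hold for voxels.

*Step 2: lower bound.* Choose an admissible pair $(\mu,\nu)$ within $\epsilon$ of $R(\phi)$. Applying (7) to $\int\phi(\cdot,\boldsymbol y)\,d\nu$ gives a set $S$ of size $m_0$, depending only on the SNPs, such that

$$G_S:=m_0^{-1}\sum_{u\in S}\phi(\boldsymbol x_u,\cdot)\quad\text{satisfies}\quad\int G_S\,d\nu\ge R(\phi)-3\epsilon .$$

Condition on the SNPs and apply the voxel version of (7) to $G_S$. This yields $D(\phi)\ge R(\phi)-5\epsilon$ with probability tending to one.

*Step 3: upper bound.* Put $k=\lceil\epsilon^{-2}\log\{4/(\epsilon\beta)\}\rceil$. For $\mathbf u\in U^k$, let $G_{\mathbf u}=k^{-1}\sum_j\phi(\boldsymbol x_{u_j},\cdot)$. Let $\nu_{\mathbf u}$ be the maximizer described above for $M_\beta(Q^L,G_{\mathbf u})$, and put $F_{\mathbf u}=\int\phi(\cdot,\boldsymbol y)\,d\nu_{\mathbf u}$.

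The function $F_{\mathbf u}$ depends on at most $k$ SNPs. It is independent of the family of SNPs outside their closed neighborhoods, and these neighborhoods contain at most $k\Delta=o(m_0)$ SNPs. Also $k\log m=O\{\log^2(mn)\}$. By (1), (6) and a union bound, with probability tending to one, every $\mathbf u$ satisfies

$$M_\beta(\hat Q,G_{\mathbf u})\le\int G_{\mathbf u}\,d\nu_{\mathbf u}+\epsilon,\qquad M_\alpha(\hat P,F_{\mathbf u})\le M_\alpha(P^L,F_{\mathbf u})+2\epsilon\le R(\phi)+2\epsilon .$$

Now take any $S$ of size $m_0$ and sample $\mathbf u$ uniformly from $S^k$. Hoeffding's inequality and Fubini's theorem give a tuple with

$$(Q^L+\hat Q)\{|G_S-G_{\mathbf u}|>\epsilon\}\le\epsilon\beta .$$

For this tuple,

$$M_\beta(\hat Q,G_S)\le\int G_{\mathbf u}\,d\nu_{\mathbf u}+3\epsilon\le\int G_S\,d\nu_{\mathbf u}+5\epsilon\le M_\alpha(\hat P,F_{\mathbf u})+5\epsilon\le R(\phi)+7\epsilon .$$

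The maximum of the left side over $S$ is $D(\phi)$. ∎

### A.2 Proof of Lemma 2

By (F2), it suffices to treat a score of the form (2) and one local alternative with that score. We construct the alternative as a mixture of product laws, following the idea of Wyner (1975).

Put $\pi_0=\ell-\sum_{j\ge1}\pi_j$ and

$$f_0=1-\pi_0^{-1}\sum_{j\ge1}\pi_j(f_j-1),\qquad g_0=1-\pi_0^{-1}\sum_{j\ge1}\pi_j(g_j-1).$$

These are tilts for large $L$. Give the subjects independent labels $J_i$ with $\Pr(J_i=j)=\pi_j/\ell$. Given the labels, draw $\boldsymbol x$ and $\boldsymbol y$ independently from

$$\mu_J=\bigotimes_i f_{J_i}P,\qquad \nu_J=\bigotimes_i g_{J_i}Q.$$

Unconditionally, the pairs $(x_i,y_i)$ are independent, with density

$$\sum_{j\ge0}\frac{\pi_j}{\ell}f_jg_j=1+\frac\tau\ell+\frac{\pi_0}\ell(f_0-1)(g_0-1).$$

The last term is centered and uniformly $O(1/L)$. A Taylor expansion of the logarithm shows that this is a local alternative with score $\tau$.

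Under the joint law of labels and data, $\log(d\mu_J/dP^L)=\sum_i\log f_{J_i}(x_i)$ has mean $\ell\sum_{j\ge1}\pi_j\operatorname{Ent}f_j+O(1)$ and variance $O(\ell)$. The inequalities in (2) are strict, so this sum is at most $\log(m/m_0)-1$ with probability tending to one.

Condition $\mu_J$ on that event, and treat $\nu_J$ in the same way. Outside a set of labels of probability $o(1)$, this produces an admissible pair within total variation distance $o(1)$ of $(\mu_J,\nu_J)$. Averaging over $J$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Spectral decomposition and concentration are used to study inner products on product sets in work on the gap Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012). Here we need the exact shift. Fix an integer $q$ and take $\ell\ge q$. Constants $C$ do not depend on $q$, $L$ or the admissible pair.

*Step 1: remove the leading directions.* Under the null, each $W\in\{X,HX,Y\}$ satisfies $\mathbb Ee^{z^TW}\le e^{C|z|^2}$. Integrating over a Gaussian $z$ gives $\mathbb Ee^{|\Pi W|^2/C}\le2^{\operatorname{rank}\Pi}$ for every orthogonal projection $\Pi$. All measures in the lemma have relative entropy $O(\ell)$. Under any of them, (F1) gives

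$$\mathbb E|\Pi W|^2\le C(\ell+\operatorname{rank}\Pi). \tag{8}$$

Let $\Pi$ project onto the top $q$ eigenvectors of $\mathbb E_\mu(HX)(HX)^T$, and put $X'=(I-\Pi)HX$. By (8), the remaining eigenvalues are at most $C\ell/q$. Hence

$$\mathbb E_\mu(z^TX')^2\le C\ell|z|^2/q\quad\text{for all }z. \tag{9}$$

*Step 2: condition on $\Pi Y$.* Partition the ball of radius $\sqrt{q\ell}$ in the range of $\Pi$ into cells of diameter at most $\sqrt{\ell/q}$. The number of cells depends only on $q$. Keep the cells $c$ with $\nu(\Pi Y\in c)\ge1/L$. By (8), the probability that $\Pi Y$ lies in no retained cell is at most $C/q+o(1)$.

For a retained cell, let $\nu_c$ be the conditional law and put $\bar Y_c=\mathbb E_{\nu_c}Y$. The rank-one case of (8) gives $|\bar Y_c|^2\le C\ell$. With $s_c=X^TH\bar Y_c/\ell$, we have

$$w=s_c+\frac{Y^TX'}\ell+\frac{(\Pi HX)^T(Y-\bar Y_c)-\bar Y_c^TX'}\ell .$$

By (8), (9) and the diameter bound, the last term has $L^1(\mu\otimes\nu_c)$ norm at most $C/\sqrt q$.

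*Step 3: replace $\nu_c$ by $Q^L$.* Put $F_c(Y)=\mathbb E_\mu\chi(s_c+Y^TX'/\ell)$. The function $\chi$ is a difference of two convex Lipschitz functions. By (9), $F_c$ is therefore a difference of two convex functions with Lipschitz constants at most $C/\sqrt{q\ell}$. Now (F3), the Cauchy–Schwarz inequality and (F1) give

$$\mathbb E_{\nu_c}F_c-\mathbb E_{Q^L}F_c\le\inf_{\lambda>0}\Big(\frac{C\ell}\lambda+\frac{C\lambda}{q\ell}\Big)\le\frac C{\sqrt q}.$$

*Step 4: normal approximation.* Since $X-X'=(I-H)X+\Pi HX$, (8) gives $\mathbb E_\mu|X-X'|^2\le C\ell$. Under $\mu\otimes Q^L$, we may therefore replace $Y^TX'/\ell$ by $Y^TX/\ell$ at cost $o(1)$.

Given $\boldsymbol x$, the variable $Y^TX$ is a sum of $L$ independent centered terms with bounded third moments. The conditional variance of $Y^TX/\ell$ is an average of bounded functions of the $x_i$ with null mean one. By Hoeffding's inequality, it is within $L^{-1/8}$ of one outside a set of $P^L$-probability $2e^{-L^{3/4}/C}$. That set has $\mu$-probability $o(1)$. The Berry–Esseen theorem now gives

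$$\mathbb E_{Q^L}F_c=\mathbb E_\mu\mathbb E\chi(s_c+Z)+o(1).$$

Finally, $\mu(s_c>\max I_L)<1/L$. Otherwise, conditioning $\mu$ on this event and pairing it with $\nu_c$ would contradict the definition of $I_L$. The same holds at the lower endpoint.

Averaging over cells proves the claim with error $C/\sqrt q+o(1)$. Let $L\to\infty$ and then $q\to\infty$. ∎

### A.4 Proof of Theorem 1

(i) Lemma 1 gives $\limsup R(\phi)\le\gamma$. By Lemma 2, $\limsup\mathbb E_{\tau_0}\phi\le\gamma$ for every $\tau_0$ of the form (2). Apply (F2) and take the infimum of $\|\tau-\tau_0\|$.

(ii) Pinsker's inequality and the Cauchy–Schwarz inequality show that $h(\psi)<\infty$. The lower bound follows from Lemmas 1 and 2, because the power against $\tau_0$ tends to $\Phi(\langle\tau_0,\psi\rangle-r)$.

For the upper bound, write $\psi=\xi^T\eta$. Here $\xi$ lists the centered indicators of the $x$-cells, and $\eta(y)$ lists the values of $\psi(\cdot,y)$ on those cells. Let $\mu',\nu'$ be as in Lemma 3, with one-subject marginal densities $f_i,g_i$. Relative entropy with respect to a product measure is superadditive, so

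$$\sum_i\operatorname{Ent}f_i\le\{a+o(1)\}\ell,\qquad\sum_i\operatorname{Ent}g_i\le\{b+o(1)\}\ell .$$

By the homogeneity of $\mathcal T$,

$$\mathbb E_{\mu'\otimes\nu'}w_\psi=\Big\langle\ell^{-1}\sum_i(f_i-1)(g_i-1),\ \psi\Big\rangle\le\{1+o(1)\}h(\psi).$$

Apply Lemma 3 with $H=I$ and with $\chi$ rising linearly from $0$ to $1$ on $[r-\epsilon,r]$. Then let $\epsilon\to0$ and use Lemma 1.

(iii) Let $\tau^*$ be the projection of $\tau$ onto $\mathcal T$, and put $\psi^*=(\tau-\tau^*)/d$. Then $\|\psi^*\|=1$ and $\langle\tau,\psi^*\rangle-h(\psi^*)=d$.

Let $E_k$ be conditional expectation on products of finite partitions that increase to the Borel $\sigma$-field. Conditional expectation maps tilts to tilts without increasing their costs. Hence $E_k\mathcal T\subset\mathcal T$, and so $h(E_k\psi^*)\le h(\psi^*)$. Also $E_k\psi^*\to\psi^*$ in $\mathcal H$. After normalization, we obtain for every $\epsilon>0$ a step score with

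$$\langle\tau,\psi\rangle-h(\psi)\ge d-\epsilon. \tag{10}$$

Take $r=h(\psi)-\Phi^{-1}(\gamma)+\epsilon$. By (ii), the null block density has a limit below $\gamma$. By (F2), the limiting power is at least $\Phi\{\Phi^{-1}(\gamma)+d-2\epsilon\}$. ∎

### A.5 Proof of Theorem 2

The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013), applied to each allele, states that $\mathbb Ee^{\lambda x}\le e^{\sigma_p^2\lambda^2/2}$ for all real $\lambda$. With (F1), it gives

$$|\mathbb E_{\mu'}\boldsymbol x|^2\le2\sigma_p^2\,\mathrm{KL}(\mu'\|P^L),\qquad|\mathbb E_{\nu'}\boldsymbol y|^2\le2\,\mathrm{KL}(\nu'\|Q^L). \tag{11}$$

We first show that $h(xy)=\theta_t$. The one-subject case of (11) and the Cauchy–Schwarz inequality give $h(xy)\le\theta_t$. For $p=1/2$, equality follows from (3).

For $p<1/2$, let $f$ change the allele frequency to $1-p$. Then

$$\operatorname{Ent}f=2(1-2p)\log\frac{1-p}p,\qquad\Big(\int xf\,dP\Big)^2=2\sigma_p^2\operatorname{Ent}f .$$

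Take $\pi=a/\operatorname{Ent}f$, and let $g$ shift the normal mean to $\sqrt{2b/\pi}$. The weighted costs are $a$ and $b$, and $\langle\pi(f-1)(g-1),xy\rangle=\theta_t$. Truncating and renormalizing $g$, and slightly reducing $\pi$, gives sums of the form (2) that approach this value.

Under the null, $t=w_{xy}+o_P(1)$. By (F2), the power against $\tau_0$ tends to $\Psi_r(\langle\tau_0,xy\rangle)$. Lemmas 1 and 2 give $D(\phi)\ge\Psi_r(\theta_t)-o_P(1)$.

For the upper bound, let $H$ project off the intercept and covariates, and put $w=\boldsymbol x^TH\boldsymbol y/\ell$. For a deterministic sequence $r_L\to r$, the event $|t|>r$ implies

$$|w|>r_L\,|H\boldsymbol x|\,|H\boldsymbol y|/L .$$

Fixed deviations of $|\boldsymbol x|^2/L$ and $|\boldsymbol y|^2/L$ from one have null probability exponentially small in $L$. Together with (8), this gives $|H\boldsymbol x|\,|H\boldsymbol y|/L\to1$ in probability, uniformly over admissible pairs.

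By (11), every $s\in I_L$ has $|s|\le\theta_t+o(1)$. Apply Lemma 3 with an even $\chi$ that rises from $0$ to $1$ on $r-2\epsilon\le|w|\le r-\epsilon$. It gives $\limsup R(\phi)\le\Psi_{r-2\epsilon}(\theta_t)$. Let $\epsilon\to0$ and use Lemma 1. ∎

### A.6 Proof of Theorem 3

Part (ii) follows from (3) and $h(xy)=\theta_t$.

For (i), the set $\mathcal T$ is closed, convex and invariant under $y\mapsto-y$. Thus $\theta xy\in\mathcal T$ exactly when $|\theta|\le\theta^*$, and Lemmas 1 and 2 give the first assertion.

If $\theta>\theta^*$, (10) gives a step score with $\langle\theta xy,\psi\rangle>h(\psi)$. Reject when either $w_\psi$ or its reflection in $y$ exceeds $r$. The null block density is at most $2\Phi\{h(\psi)-r\}+o_P(1)$. The power at either sign is at least $\Phi(\langle\theta xy,\psi\rangle-r)-o(1)$. For a sufficiently large fixed $r$, the second limit exceeds the first.

It remains to prove (iii). Put $\Lambda=\log(1/p)$. All limits below are as $p\to0$.

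*Lower bound on $\theta^*$.* For $0<\alpha\le1$, define the tilt

$$f_\alpha=1-\alpha+\frac{\alpha N}{2p}=1+\alpha\kappa x,\qquad\kappa=\sqrt{\frac{1-p}{2p}} .$$

Since $\int\log f_\alpha\,dP\le0$, we have $\operatorname{Ent}f_\alpha\le\alpha\log\max f_\alpha\le\alpha\log(1+\alpha/p)$. For tilts of $Q$ we use $\operatorname{Ent}g\le\|g-1\|^2$.

Let $K=\lceil\sqrt{2\Lambda}\rceil$ and $\beta_c=\Phi(-c)$. Define $\zeta_2(y)=\operatorname{sign}(y)(|y|-K)_+$, and define $\zeta_1$ by

$$y=\sum_{c=1}^K\{\beta_c-I(y<-c)\}+\zeta_1(y)+\zeta_2(y).$$

Both remainders are centered. The function $\zeta_1$ is bounded, with $\zeta_1\ge-2$ and $\|\zeta_1\|=O(1)$. Also $\|\zeta_2\|^2\le e^{-K^2/2}\le p$.

Fix $0<a'<a$ and put $\lambda=3a'/(2\Lambda)^{3/2}$. We represent $\lambda\kappa xy$ term by term.

- For the $c$th summand, use $f_{\beta_c}$, the tilt $g=1+\beta_c-I(y<-c)$ and the weight $\lambda/\beta_c$. The total voxel cost is at most $\lambda K=o(1)$. The total SNP cost is at most
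$$\lambda\sum_{c=1}^K\log(1+\beta_c/p)\le\lambda K\log2+\lambda\int_0^{\sqrt{2\Lambda}}\Big(\Lambda-\frac{c^2}2\Big)dc=a'+o(1).$$
- For $\zeta_1$, use $f_1$, the tilt $g=1+\zeta_1/2$ and the weight $2\lambda$. Both costs are $o(1)$.
- For $\zeta_2$, we have $\|\lambda\kappa x\|\,\|\zeta_2\|=o(1)$. By (3), this term lies in $\mathcal T(o(1),o(1))$.

Thus $\lambda\kappa xy\in\mathcal T(a,b)$ for small $p$, and $\theta^*\ge\lambda\kappa\sim3a'/(4\sqrt{p\Lambda^3})$.

*Upper bound on $\theta^*$.* Fix $\epsilon\in(0,1)$. Now let $K^2=2(1-\epsilon)\Lambda$ and $\alpha=\Pr(N\ge1)\le2p$. Define

$$\omega(y)=\frac{|y|}{\Phi'(y)}\,I(-K\le y\le0),\qquad\psi=\{I(N\ge1)-\alpha\}\{\mathbb E\omega-\omega(y)\}.$$

Direct integration gives

$$\langle xy,\psi\rangle\sim\sqrt{2p}\,\frac{K^3}3=\frac43(1-\epsilon)^{3/2}\sqrt{p\Lambda^3}. \tag{12}$$

For tilts $f,g$ with costs $e_1,e_2$, put

$$s=\int_{N\ge1}(f-1)\,dP,\qquad z=\int(1-g)\,\omega\,dQ,$$

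so that $\langle(f-1)(g-1),\psi\rangle=sz$. We claim that for small $p$, uniformly in the tilts,

$$sz\le e_1+\epsilon e_2. \tag{13}$$

By data processing, $e_1$ is at least the binary relative entropy of $\alpha+s$ with respect to $\alpha$. The standard lower bounds on that quantity give

$$e_1\ge\frac{s^2}{2(\alpha+s_+)},\qquad\text{and}\qquad e_1\ge s\{\log(s/p)-2\}\ \text{ if }s>0. \tag{14}$$

Let $v_c=\mathbb E\{\omega^2I(|y|\le c)\}$ for $0\le c\le K$. Then $v_0=0$ and $v_c\le C\Lambda^{3/2}e^{c^2/2}$. Both $v_K$ and $\max\omega$ are at most $C\Lambda^{3/2}p^{\epsilon-1}$. Only the cases with $sz>0$ need proof.

Suppose that $s,z<0$. Then $|s|\le\min(2p,2\sqrt{pe_1})$. For $0\le\lambda\le1/\max\omega$, we have $\log\mathbb Ee^{\lambda(\omega-\mathbb E\omega)}\le\lambda^2v_K$. Hence (F1) gives $|z|\le2\sqrt{v_Ke_2}+e_2\max\omega$. It follows that $sz\le o(1)(e_1+e_2)$, which implies (13).

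Suppose that $s,z>0$, and split $\omega$ at $|y|=c$. The outer part is nonnegative with mean $(K^2-c^2)/2$, so it contributes at most that amount to $z$. The inner part $\omega_c$ is nonnegative, so $\log\mathbb Ee^{-\lambda(\omega_c-\mathbb E\omega_c)}\le\lambda^2v_c/2$ for $\lambda\ge0$. By (F1), it contributes at most $\sqrt{2v_ce_2}$. Therefore

$$sz\le\frac{s(K^2-c^2)}2+\frac{s^2v_c}{2\epsilon}+\epsilon e_2. \tag{15}$$

If $s\le p^{1-\epsilon/2}$, take $c=K$. By (14), $s^2v_K\le C\Lambda^{3/2}p^{\epsilon/2}e_1$, and (13) follows.

If $s>p^{1-\epsilon/2}$, take $c^2/2=\{\log(1/s)-\epsilon\Lambda/2\}_+$. Then $c\le K$ and $sv_c\le C\Lambda^{3/2}p^{\epsilon/2}$. The first two terms of (15) sum to at most $s\{\log(s/p)-\epsilon\Lambda/2+o(1)\}$. For small $p$, this is at most $e_1$ by (14). The claim is proved.

Summing (13) over the terms of (2) gives $h(\psi)\le a+\epsilon b$. Since $\theta^*\langle xy,\psi\rangle\le h(\psi)$, (12) gives the matching upper bound as $\epsilon\to0$. The ratio in (iii) follows from $\sigma_p^2\sim1/(2p\Lambda)$. ∎

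## References

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* **67,** 212–243.

Arias-Castro, E., Bubeck, S., and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli* **21,** 209–241.

Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electronic Communications in Probability* **18.**

Bhamidi, S., Dey, P. S., and Nobel, A. B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probability Theory and Related Fields* **168,** 919–983.

Cai, T. T., Jiang, T., and Li, X. (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Annals of Applied Probability* **31.** arXiv:1905.08757.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* **41,** 1299–1317.

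Devroye, L., György, A., Lugosi, G., and Udina, F. (2011). High-dimensional random geometric graphs and their clique number. *Electronic Journal of Probability* **16,** 2481–2508.

Dong, Z., Jiang, T., Pham, T., and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *Journal of the American Statistical Association* **106,** 1540–1552.

Hunter, Z., Milojević, A., and Sudakov, B. (2026). Distinguishability threshold for random geometric graphs. arXiv:2607.22480.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* **24,** 234–248.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pages 311–319.

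Sherstov, A. A. (2012). The communication complexity of gap Hamming distance. *Theory of Computing* **8,** 197–208.

Sun, X. and Nobel, A. B. (2013). On the maximal size of large-average and ANOVA-fit submatrices in a Gaussian random matrix. *Bernoulli* **19,** 275–294.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81,** 73–205.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wu, Q., Zhang, Y., Huang, X., Ma, T., Hong, L. E., Kochunov, P., and Chen, S. (2021). A multivariate to multivariate approach for voxel-wise genome-wide association analysis. *bioRxiv*, doi:10.1101/2021.11.02.467021.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21,** 163–179.

Yu, L., Anantharam, V., and Chen, J. (2024). Graphs of joint types, noninteractive simulation, and stronger hypercontractivity. *IEEE Transactions on Information Theory* **70.**
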